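# Closed Forms for Brownian Bridges and Huygens' Principle in Negative Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guided simulation approximates the drift of a Brownian bridge because the exact drift is explicit on very few manifolds. We determine these manifolds among the universal covers of closed negatively curved manifolds. The drift is a radial field plus a time-independent field exactly on the symmetric spaces. The heat kernel is a Gaussian factor times an exponential and a polynomial in time exactly on the odd-dimensional real hyperbolic spaces. These are also the only such covers on which a shifted wave equation obeys Huygens' principle, which solves Hadamard's problem for this class in every dimension. The proof turns a closed form into a linear system of finite type for first integrals of the geodesic flow, and obtains a Killing field from its solutions. In nonpositive curvature we classify the covers on which the semi-classical bridge is exact.

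## 1 Introduction

The Brownian bridge that reaches $v$ at time $T$ has drift $\nabla\log p_{T-t}(\cdot,v)$, where $p$ is the heat kernel. Jensen and Sommer [22] simulate it by substituting the radial field $-\nabla r^2/(2(T-t))$, with $r=d(\cdot,v)$, and reweighting the paths. Corstanje et al. [7] substitute the drift of a comparison manifold whose heat kernel is explicit. Both methods respond to the scarcity of explicit kernels: the examples used in geometric statistics [12] are symmetric spaces.

We show that, for universal covers of closed negatively curved manifolds, no further examples exist, in the senses made precise below. We assume no homogeneity, curvature pinching or analyticity.

### 1.1 Guided proposals and closed forms

Let $\Theta$ be the Jacobian of the exponential map at $v$. The semi-classical bridge of Elworthy and Truman [13] adds the time-independent field $\nabla\log\Theta^{-1/2}$ to the radial drift. Its drift is $\nabla\log k_{T-t}$, where

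$$k_t=(2\pi t)^{-d/2}e^{-r^2/2t}\,\Theta^{-1/2}.$$

We ask three questions.

1. When does a time-independent correction, together with a change in the strength of the radial drift, give the true bridge?
2. When is $p_t/k_t$ an exponential times a polynomial in $t$? The true drift is then a rational function of the remaining time.
3. When is the semi-classical bridge itself exact? This is Dowker's question [10], in the case where geodesics between points are unique.

Theorems 4.1, 4.2 and 4.3 answer these in turn.

### 1.2 Huygens' principle and harmonic manifolds

Hadamard's problem asks which wave equations propagate signals only along the light cone [20]. By Hadamard's criterion, this is a case of the second question. Much is known in four spacetime dimensions [20], for potentials on flat space [6], and on symmetric spaces [4]. To our knowledge, no classification was available for variable negative curvature in dimension $d\ge5$.

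A manifold is harmonic if $\Theta$ depends only on $r$. Closed negatively curved harmonic manifolds are locally symmetric, by the combined work of Foulon and Labourie [15], Benoist, Foulon and Labourie [2], and Besson, Courtois and Gallot [3]. Theorem 4.1 reaches the same conclusion assuming only that $\Theta^{1/2}\Delta\Theta^{-1/2}$ depends on $r$ alone. This weaker condition is the one that Huygens' principle supplies. Our proof does not use [2, 3, 15]. It does not recover their result for asymptotically harmonic manifolds.

### 1.3 Outline

Section 2 collects the results that we cite. Section 3 relates the bridge drift to a potential $V$, and Section 4 states the theorems. Section 5 shows that a finite heat kernel expansion makes $V$ radial. Section 6 shows that a radial $V$ forces symmetry and completes the proofs. Section 7 gives examples and the cases left open.

### 1.4 Notation and conventions

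- $\mathcal N=\mathcal M/\Gamma$ is a closed, connected, smooth Riemannian manifold of nonpositive curvature and dimension $d\ge2$, with universal cover $\mathcal M$.
- $n=d-1$ and $m=n/2$.
- $p_t$ is the heat kernel of $\frac12\Delta$ on $\mathcal M$.
- $r=d(x,y)$, and $\Theta(x,y)$ is the Jacobian of $\operatorname{Exp}_x$ at $\operatorname{Log}_xy$. It is symmetric in $x$ and $y$.
- Derivatives of functions of $(x,y)$ act on $y$ unless indicated otherwise.

We put

$$u=\Theta^{-1/2},\qquad \psi=r^{-m}u,\qquad V=\frac{\Delta u}{u},\qquad F=\frac{\Delta\psi}{\psi}.$$

A function of $(x,y)$ is *radial* if it depends only on $r$.

## 2 Background

### 2.1 The geodesic flow

Let $\pi:S\mathcal N\to\mathcal N$ be the unit tangent bundle, $\alpha$ its contact form, and $\varphi_t$ the geodesic flow, with generator $X$. The flow preserves the Liouville measure. In negative curvature it is a transitive Anosov flow, its periodic orbits are dense, and every weak stable leaf is dense.

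A function $f$ on $S\mathcal N$ determines a contact vector field $Y_f$ with $\alpha(Y_f)=f$. This field is linear in the 1-jet of $f$, and it preserves $\alpha$ exactly when $Xf=0$. At $\theta\in S_x\mathcal N$,

$$d\pi(Y_f)=f\,\theta+\nabla^{S}f, \tag{1}$$

where $\nabla^S$ is the gradient on the round sphere $S_x\mathcal N$.

In polar coordinates about $x$, the volume of $\mathcal M$ is $\psi^{-2}dr\,d\theta$. Hence

$$\Delta r=-2\partial_r\log\psi,\qquad V=F+\frac{m(m-1)}{r^2}. \tag{2}$$

### 2.2 Hadamard coefficients

For a constant $c$, the Hadamard coefficients $U_0=u,U_1,\dots$ of $\Delta+c$ are the smooth functions for which

$$H_t=(4\pi t)^{-d/2}e^{-r^2/4t}\sum_{k\ge0}U_kt^k \tag{3}$$

solves $\partial_tH=(\Delta+c)H$ formally. This is the small-time expansion of $e^{ct}p_{2t}$, so each $U_k$ is symmetric. If one coefficient vanishes identically, so do all later ones.

The operator $\partial_\tau^2-\Delta-c$ on $\mathbb R\times\mathcal M$ satisfies *Huygens' principle* if its forward fundamental solutions are supported on the light cones.

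### 2.3 Cited results

**(B1) Hadamard's criterion** [20]. Huygens' principle holds if and only if $d$ is odd and $U_m\equiv0$.

**(B2) Local limit theorem** (Ledrappier and Lim [23]). If $\mathcal N$ is negatively curved, there is $\lambda_0$ such that $t^{3/2}e^{\lambda_0t}p_t(x,y)$ has a finite positive limit as $t\to\infty$, for all $x,y$.

**(B3) Isometry groups** (Eberlein [11]). If $\mathcal N$ is negatively curved, then either the isometry group of $\mathcal M$ is discrete or $\mathcal M$ is symmetric.

**(B4) Rank rigidity** (Ballmann; Burns and Spatzier [1, 5]). Each non-Euclidean irreducible factor of $\mathcal M$ either is symmetric, or contains a geodesic that is translated by an isometry and has no nonzero parallel normal Jacobi field.

### 2.4 Related constructions

The radial bridge is Thompson's Fermi bridge [28]. The semi-classical bridge is studied in [13, 24].

Several ideas below come from other settings. Studying a flow through the differential equations that it preserves follows Gromov [19] and Malgrange [26]. Invariant rigid structures are central in [2], and analyticity is combined with Anosov dynamics in [14]. Step 2 of Lemma 6.5 is a form of Livšic's regularity argument [25]. The divisibility relation in Proposition 5.2 is of the kind that defines Baker–Akhiezer functions [6].

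## 3 A change of measure

For any function $P(t,r)$, the first identity in (2) gives

$$\Big(\partial_t-\tfrac12\Delta\Big)(uP)=u\Big(\partial_tP-\tfrac12\partial_r^2P-\frac{d-1}{2r}\partial_rP-\tfrac12VP\Big). \tag{4}$$

In particular $(\partial_t-\frac12\Delta)k=-\frac12Vk$. Let $Y$ be the semi-classical bridge from $x$ to $v$. By Girsanov's theorem, the likelihood ratio of the Brownian bridge to $Y$ on $[0,t]$, for $t<T$, is

$$\frac{k_T(x,v)}{p_T(x,v)}\,\frac{p_{T-t}(Y_t,v)}{k_{T-t}(Y_t,v)}\,\exp\Big(\frac12\int_0^tV(v,Y_s)\,ds\Big).$$

Thus $V$ is radial when the integral in the importance weight depends only on the distance to the target.

**Proposition 3.1.** *(i) Suppose that there are a function $\beta$ and vector fields $Z_v$ such that, for all $t>0$ and $x\ne v$,*

$$\nabla_x\log p_t(x,v)=\beta(t,r)\nabla_x r+Z_v(x). \tag{5}$$

*Then $V$ is radial.*

*(ii) If the semi-classical and Brownian bridges agree in law for all $x,v,T$, then $V$ is constant.*

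*Proof.* (i) Put $l_t=\log\big(p_t(x,v)/p_t(v,v)\big)$. Integrating (5) along the geodesic from $v$ shows that $l_t-l_{t'}$ depends only on $t,t',r$. As $t'\to0$, we have $l_{t'}+r^2/2t'\to\log u$. So $l_t-\log u$ is radial.

The symmetry of $p$ and $u$ now shows that $p_t(v,v)$ does not depend on $v$. Hence $p_t=uP(t,r)$, and (4) expresses $V$ as a function of $r$.

(ii) The two drifts agree, so $p_t/k_t$ does not depend on $x$. By symmetry it depends only on $t$. Now apply (4). ∎

## 4 Closed forms for bridges on manifolds

**Theorem 4.1.** *Let $\mathcal N$ be closed and negatively curved. The following are equivalent.*

*(a) The drift of the Brownian bridge on $\mathcal M$ has the form (5).*

*(b) $V$ is radial in a neighbourhood of the diagonal.*

*(c) $\mathcal M$ is a symmetric space of rank one.*

**Theorem 4.2.** *Let $\mathcal N$ be closed and negatively curved. The following are equivalent.*

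*(a) There are a constant $\lambda$ and functions $a_0,\dots,a_N$ such that*

$$p_t(x,v)=(2\pi t)^{-d/2}e^{-r^2/2t-\lambda t}\sum_{k=0}^Na_k(x,v)\,t^k .$$

*(b) For some constant $c$, the operator $\partial_\tau^2-\Delta-c$ on $\mathbb R\times\mathcal M$ satisfies Huygens' principle.*

*(c) $d$ is odd and $\mathcal M$ has constant curvature.*

The main step is (b) ⇒ (c) in Theorem 4.1. We consider first integrals $f$ whose contact flows preserve the differential equation expressing (b). They satisfy a linear system, and a positivity argument shows that this system has finite type. The Anosov property then lets local solutions extend to all of $S\mathcal M$. A closed geodesic supplies a nonconstant solution, and every global solution is a constant plus a Killing field.

### 4.1 The case of an exact proposal

For the third question we can allow flat directions.

**Theorem 4.3.** *Let $\mathcal N$ be closed and nonpositively curved. The semi-classical and Brownian bridges on $\mathcal M$ agree in law for all endpoints and times if and only if $\mathcal M$ is a product of a Euclidean space and symmetric spaces $G/K$ with $G$ a complex simple Lie group. Either kind of factor may be absent.*

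## 5 The radial part of a finite expansion

### 5.1 Bounds along geodesics

Call a family of geodesics *expanding* if there are $C,\kappa>0$ with

$$|J(s)|\le Ce^{-\kappa(t-s)}|J(t)| \tag{6}$$

for every normal Jacobi field along one of them that vanishes at a time $t_0\le s\le t$. In negative curvature, the family of all geodesics is expanding.

Write $g=O_\infty(e^{-\nu r})$ if $g$ and each of its covariant derivatives is $O(e^{-\nu r})$, uniformly over pairs $(x,y)$ with $r\ge1$ on geodesics of the family.

**Lemma 5.1.** *For an expanding family and $0\le\nu<\kappa$, the following hold.*

*(i) $\nabla r$ and $\nabla\log\psi$ are $O_\infty(1)$.*

*(ii) If $g$ is $\Gamma$-invariant, smooth off the diagonal, and $\partial_rg=O_\infty(e^{-\nu r})$, then $\nabla g=O_\infty(e^{-\nu r})$.*

*(iii) $F(\gamma(-t),\gamma(0))=F_\infty(\dot\gamma(0))+O(e^{-\nu t})$ uniformly for $t\ge1$, with $F_\infty$ continuous.*

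*Proof.* The Hessian $S=\nabla^2r$ is bounded for $r\ge1$, by comparison. For a covariant tensor $T$, let $S\cdot T$ be the sum of the actions of $S$ on its slots.

Jacobi fields vanishing at $x$ and normal to $\partial_r$ satisfy $J'=SJ$. A solution of $\nabla_rT+S\cdot T=0$ is therefore constant when evaluated on these fields and on $\partial_r$. By (6), the solution operator from $s$ to $t$ has norm $O(e^{-\kappa(t-s)})$ on tensors with $T(\partial_r,\dots,\partial_r)=0$.

Differentiate $|\nabla r|^2=1$ a total of $k\ge3$ times. For $T=\nabla^kr$, this expresses $\nabla_rT+S\cdot T$ through lower derivatives of $r$ and derivatives of the curvature. The purely radial component of $T$ vanishes, and the data at $r=1$ are bounded by cocompactness. Induction bounds all derivatives of $r$.

Next differentiate $\partial_rg=f$ a total of $k\ge1$ times. For $T=\nabla^kg$, we find that $\nabla_rT+S\cdot T$ is $\nabla^kf$ plus a linear combination of $\nabla g,\dots,\nabla^{k-1}g$ with bounded coefficients. The purely radial component is $\partial_r^{k-1}f$. Induction proves (ii). Applying (ii) to $\partial_r\log\psi=-\frac12\Delta r$ completes (i).

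For (iii), compare the sources $\gamma(-t)$ and $\gamma(-t')$, with $t'\ge t$, along $\gamma|_{[1-t,0]}$. Their Hessians $S$ and $\tilde S$ satisfy

$$\nabla_r(S-\tilde S)+S(S-\tilde S)+(S-\tilde S)\tilde S=0,$$

so their difference decays exponentially. Subtract the two copies of each equation above. Induction gives decay at every rate below $\kappa$, first for the differences of the higher derivatives of $r$, and then for those of $\nabla\log\psi$. Since $F=\Delta\log\psi+|\nabla\log\psi|^2$, the values in (iii) are uniformly Cauchy at that rate. ∎

Parts (i) and (iii) use only that the isometry group acts cocompactly.

### 5.2 Finite expansions have radial potential

**Proposition 5.2.** *Let $\mathcal N$ be negatively curved and $d$ odd. If $U_m\equiv0$ for some $c$, then $V$ is radial.*

*Proof.* **Step 1: a polynomial resolvent.** The sum (3) is now finite and solves the heat equation exactly. Put $\mathcal G_s=\int_0^\infty e^{-s^2t}H_t\,dt$ for $s>0$. The integrals are Bessel functions of half-integer order, and the term with $U_k$ gives $e^{-sr}$ times a polynomial in $s$ of degree $m-1-k$. Thus

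$$\mathcal G_s(x,y)=C_d\,\psi\,e^{-sr}\,W(s;x,y),$$

where $C_d\ne0$, and $W$ is symmetric in $x,y$ and monic of degree $m-1$ in $s$. The identity $(s^2-\Delta-c)\mathcal G_s(x,\cdot)=\delta_x$ extends analytically to all $s\in\mathbb C$.

Let $L=\Delta+2\nabla\log\psi\cdot\nabla$. By (2), off the diagonal,

$$LW+(F+c)W=2s\,\partial_rW .$$

If $m=1$, then $W=1$ and $F=-c$, and we are done. Assume $m\ge2$. Expand $\log W=(m-1)\log s+\sum_{j\ge1}\ell_js^{-j}$ at infinity. Then

$$2\partial_r\ell_1=F+c,\qquad 2\partial_r\ell_{j+1}=L\ell_j+\sum_{i=1}^{j-1}\langle\nabla\ell_i,\nabla\ell_{j-i}\rangle . \tag{7}$$

By Lemma 5.1 and induction, $\nabla\ell_j=O_\infty(1)$. Hence $\ell_j=O(r)$ for each $j$.

**Step 2: $F_\infty=-c$.** If $z_1,\dots,z_{m-1}$ are the roots of $W$, then $\ell_j=-j^{-1}\sum_iz_i^j$. By the Vandermonde determinant, the power sums with exponents $4,\dots,m+2$ have no common zero other than the origin. Homogeneity gives

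$$\max_i|z_i|\le C\sum_{j=4}^{m+2}|\ell_j|^{1/j}=O(r^{1/4}).$$

In particular $\ell_3=O(r^{3/4})$.

Let $\overline g(t)$ be the Liouville average of $g(\gamma(0),\gamma(t))$ over $\dot\gamma(0)\in S\mathcal N$. In polar coordinates, $L$ is $\partial_r^2$ plus a divergence with respect to $d\theta$. Averaging (7) for $j=2$ therefore gives

$$2\overline{\ell_3}\,'=\overline{\ell_2}\,''+\overline{|\nabla\ell_1|^2}.$$

Since $\overline{\ell_2}\,'$ is bounded and $|\nabla\ell_1|\ge\frac12|F+c|$, we obtain

$$\int_1^t\overline{(F+c)^2}\,dr=O(t^{3/4}).$$

By Lemma 5.1(iii) and invariance of the Liouville measure, the integrand tends to the average of $(F_\infty+c)^2$. As $F_\infty$ is continuous, $F_\infty\equiv-c$.

**Step 3: $W$ has a constant limit.** Now $F+c$ decays exponentially. Its derivatives are bounded, so interpolation on balls of fixed radius gives $F+c=O_\infty(e^{-\nu r})$ for some $0<\nu<\kappa$. By (7) and Lemma 5.1(ii), $\nabla\ell_j=O_\infty(e^{-\nu r})$ for every $j$.

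It follows that $\nabla W\to0$, and that $W(s;\gamma(0),\gamma(t))$ converges uniformly to a monic polynomial $W_\infty(s;\dot\gamma(0))$ with continuous coefficients. By symmetry of $W$, for each fixed $\tau$,

$$W_\infty(s;\dot\gamma(\tau))=W_\infty(s;-\dot\gamma(t))+o(1)\qquad(t\to\infty).$$

So $W_\infty$ is invariant under the flow. By transitivity it is a single polynomial $W_\infty(s)$.

**Step 4: divisibility.** Fix $x\ne y$ and take $R>d(x,y)+1$. By Green's identity, $\mathcal G_s(x,y)-\mathcal G_{-s}(x,y)$ equals, up to sign,

$$\int_{\partial B(x,R)}\Big(\mathcal G_s(x,\cdot)\,\partial_{\mathbf n}\mathcal G_{-s}(y,\cdot)-\mathcal G_{-s}(y,\cdot)\,\partial_{\mathbf n}\mathcal G_s(x,\cdot)\Big).$$

The integral of $\psi(x,\cdot)^2$ over this sphere is the volume of $\mathbb S^n$. The ratio $\psi(y,\cdot)/\psi(x,\cdot)$ is bounded there, by symmetry of $\psi$ and Lemma 5.1(i). The product of the two exponential factors is bounded for $s$ in a compact set. Each term contains either $W(s;x,\cdot)W(-s;y,\cdot)$ or a derivative of $W$.

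Let $R\to\infty$. Locally uniformly in $s$, the odd entire function

$$B(s)=e^{-sr}W(s;x,y)-e^{sr}W(-s;x,y)$$

is bounded by a multiple of $|W_\infty(s)W_\infty(-s)|$. It is therefore divisible by $Q(s)=sW_\infty(s)W_\infty(-s)$, a polynomial of degree $2m-1$.

**Step 5: conclusion.** Take two pairs of points at the same distance $r$, with associated functions $W_1,B_1$ and $W_2,B_2$. Then

$$W_1(s)W_2(-s)-W_1(-s)W_2(s)=e^{-sr}\big(W_2(s)B_1(s)-W_1(s)B_2(s)\big).$$

The left side is a polynomial of degree at most $2m-2$ that is divisible by $Q$, so it vanishes. Its coefficient of $s^{2m-3}$ is $\pm2$ times the difference of the two values of $\ell_1$. Hence $\ell_1$ is radial. By (7) and (2), so are $F$ and $V$. ∎

## 6 Proof of Theorems 4.1, 4.2 and 4.3

In Sections 6.1–6.4 we assume that $\mathcal N$ is negatively curved and that $V$ is radial near the diagonal.

### 6.1 Analyticity

We use the following coordinate identity twice. For a metric $G$, put $D=\det G$ and $\eta=\frac14\log D$. Then

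$$D^{1/4}\Delta_GD^{-1/4}=-\partial_a(G^{ab}\partial_b\eta)-G^{ab}\partial_a\eta\,\partial_b\eta . \tag{8}$$

**Lemma 6.1.** *The scalar curvature is constant, and the metric is real analytic in harmonic coordinates.*

*Proof.* In normal coordinates $y$, the left side of (8) is $V$. The classical expansion of the volume density is

$$\Theta=1-\tfrac16\operatorname{Ric}(y,y)-\tfrac1{12}(\nabla_y\operatorname{Ric})(y,y)-\tfrac1{40}(\nabla^2_{y,y}\operatorname{Ric})(y,y)+q_4(y)+O(|y|^5),$$

where the quartic $q_4$ has coefficients quadratic in the curvature. Thus $V(x,x)=\frac16\operatorname{Scal}(x)$, and the scalar curvature is constant.

Consequently $\operatorname{Ric}$ is divergence free. After commuting derivatives, the quadratic term of $V$ is $\frac1{40}(\Delta\operatorname{Ric})(y,y)$ plus terms quadratic in the curvature. It must be a fixed multiple of $|y|^2$. Hence $\Delta\operatorname{Ric}$ is a constant multiple of the metric plus a universal quadratic expression in the curvature.

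In harmonic coordinates this is an analytic elliptic system for the metric, with leading term $-\frac12(g^{ab}\partial_a\partial_b)^2g_{ij}$. Analytic elliptic regularity applies, as in DeTurck and Kazdan [9]. ∎

For $d=2$ this already gives constant curvature. Assume from now on that $d\ge3$. Then $S\mathcal N$ is a compact connected analytic manifold, the flow is analytic, and $S\mathcal M$ is simply connected.

### 6.2 A linear system for first integrals

For a local map $\iota:\mathbb R^n\to S\mathcal N$, let $G$ be the pullback of the metric by $(\theta,t)\mapsto\pi\varphi_t\iota(\theta)$. Let $F_\iota(\theta,t)$ be the expression (8) for $G$. The quantities

$$\Phi_i(\iota)=\big(D^4\,\partial_{\theta_i}F_\iota\big)(0,0),\qquad i=1,\dots,n,$$

are polynomials in the 4-jet of $\iota$ at $0$, with coefficients analytic in $\iota(0)$. If derivatives of order $j$ are given weight $j$, these polynomials have weight $8n+1$.

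Polynomials of that weight on 4-jets form an analytic vector bundle $\mathcal W\to S\mathcal N$ of finite rank. Diffeomorphisms of $S\mathcal N$ act on it by composition with $\iota$, algebraically in their jets. So sections of $\mathcal W$ have Lie derivatives.

Call $\iota$ *spherical* if it is a volume-preserving parametrization of an open subset of a fibre $S_x\mathcal N$. In that case $D^{-1/4}=\psi$, and $F_\iota=F$ is independent of $\theta$ for small $t>0$. Differentiating in $t$ gives

$$(\mathcal L_X^j\Phi_i)(\iota)=0\quad\text{for all }i,j\text{ and all spherical }\iota. \tag{9}$$

Among the sections $\mathcal L_X^j\Phi_i$, choose a maximal family $\xi_1,\dots,\xi_q$ such that $\omega=\xi_1\wedge\dots\wedge\xi_q\not\equiv0$. On the open dense set $\Omega=\{\omega\ne0\}$, they span a subbundle $\mathcal W_0$ containing every $\mathcal L_X^j\Phi_i$. By analyticity in $t$, we have $(\varphi_t^*\xi_k)\wedge\omega=0$ for all $t$. So $\mathcal W_0$ is invariant under the flow wherever it is defined.

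Consider the system

$$Xf=0,\qquad(\mathcal L_{Y_f}\xi_k)\wedge\omega=0\quad(k=1,\dots,q). \tag{10}$$

It is linear in $f$, of order at most five, and has analytic coefficients. On $\Omega$ it says that $Y_f$ preserves $\alpha$ and $\mathcal W_0$. A *formal solution at $z$* is a formal power series at $z$ that satisfies (10).

In the next lemma, all derivatives are taken on the round sphere through $z$.

**Lemma 6.2.** *Let $f$ be a formal solution at $z\in\Omega$, restricted to the fibre through $z$. Put*

$$\Lambda=\nabla^2f+f\operatorname{Id},\qquad a=\operatorname{tr}\Lambda,\qquad b=\operatorname{tr}\Lambda^2 .$$

*Then the following two formal series are constant:*

$$A_1=\Delta a-(n-2)a,$$

$$A_2=\Delta b+4\operatorname{div}(\Lambda\nabla a)-|\nabla a|^2-a^2-(2n-6)b .$$

*Proof.* Represent $f$ by a smooth function, and let $g_\varepsilon$ be the flow of $Y=Y_f$. Let $\iota$ be spherical with $\iota(0)=z$.

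By (10), each $\mathcal L_Y^k\mathcal L_X^j\Phi_i$ is formally a section of $\mathcal W_0$. By (9), it vanishes on the jets of $\iota$, to infinite order in $\theta$. So, for the maps $g_\varepsilon\circ\iota$, the function $D^4\partial_{\theta_i}F_{g_\varepsilon\circ\iota}$ has zero Taylor series in $(\theta,t,\varepsilon)$.

Identify $\theta$ with its image in the sphere. By (1), in normal coordinates at $\pi z$,

$$\pi\varphi_tg_\varepsilon\iota(\theta)=t\theta+\varepsilon(f\theta+\nabla f)+O(|(t,\varepsilon)|^2).$$

The map $g_\varepsilon\circ\iota$ is Legendrian, so $G$ has no mixed terms in $t$ and $\theta$. Thus $G=dt^2+G^\perp$, where

$$G^\perp=\big\langle(t+\varepsilon\Lambda)\,\cdot\,,(t+\varepsilon\Lambda)\,\cdot\,\big\rangle+O(|(t,\varepsilon)|^3).$$

The lowest homogeneous part of $D^4\partial_{\theta_i}F_{g_\varepsilon\circ\iota}$ in $(t,\varepsilon)$ has degree $8n-2$. It is obtained by dropping the remainder in $G^\perp$. Hence (8) is independent of $\theta$ for the model metric $dt^2+(t+\varepsilon\Lambda)^2$.

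For this metric,

$$\eta=m\log t+\frac{\varepsilon a}{2t}-\frac{\varepsilon^2b}{4t^2}+O(\varepsilon^3),\qquad (G^\perp)^{-1}=\frac1{t^2}-\frac{2\varepsilon\Lambda}{t^3}+O(\varepsilon^2).$$

Substitution in (8) gives

$$-\frac{m(m-1)}{t^2}-\frac{\varepsilon A_1}{2t^3}+\frac{\varepsilon^2A_2}{4t^4}+O(\varepsilon^3),$$

and the claim follows. ∎

The equation for $A_1$ is linear and has infinitely many local solutions. The restriction that we need comes from the quadratic equation for $A_2$.

**Lemma 6.3.** *Let $f$ be a real formal solution at $z\in\Omega$ with no terms of degree below five. Then its term of degree five vanishes on the vertical space $E_z=\ker d\pi_z$.*

*Proof.* Let $C$ be the restriction of that term to $E_z\cong\mathbb R^n$. Use Euclidean derivatives, and put $h=\Delta C$.

The term of degree one in $A_1$ is $\Delta h$, so $h$ is a harmonic cubic. The term of degree four in $A_2$ also vanishes. It equals $\Delta|\nabla^2C|^2+4\operatorname{div}(\nabla^2C\,\nabla h)-|\nabla h|^2$. Expanding,

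$$2|\nabla^3C|^2+3|\nabla h|^2+6\langle\nabla^2C,\nabla^2h\rangle=0. \tag{11}$$

Write $C=C_0+|\theta|^2h/(2n+12)$, where $C_0$ is harmonic. The entries of $\nabla^2C_0$ and $\nabla^2h$ are harmonic of degrees three and one, so they are orthogonal on the unit sphere. Moreover,

$$\big\langle\nabla^2(|\theta|^2h),\nabla^2h\big\rangle=8|\nabla h|^2+|\theta|^2|\nabla^2h|^2\ge0 .$$

Integrating (11) over the unit sphere therefore gives $\nabla^3C=0$. As $C$ is homogeneous of degree five, $C=0$. ∎

### 6.3 Finite type and extension of solutions

Let $\mathbb K$ be the fraction field of the ring of real analytic functions on $S\mathcal N$. We use the standard fact that analytic vector bundles over this manifold are spanned by global analytic sections.

Let $\mathcal D$ be the ring of differential operators with coefficients in $\mathbb K$. Let $I$ be the left ideal generated by the components of (10), and $I_k$ its part of order at most $k$. Let $R_k$ be the annihilator of $I_k$ among meromorphic sections of the bundle $J^k$ of $k$-jets of functions. Since $\alpha$ and $\mathcal W_0$ are invariant under the flow, so are $I$ and $R_k$.

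**Lemma 6.4.** *The space $\mathcal D/I$ is spanned over $\mathbb K$ by operators of order at most eight. In particular, the projection $R_9\to R_8$ is an isomorphism.*

*Proof.* Choose nested bases of the $I_k$ with analytic coefficients. The elements added at order $k$ have principal symbols that are independent over $\mathbb K$. Call $z\in\Omega$ *generic* if these symbols are independent at $z$ for every $k$. This excludes countably many proper analytic subsets, so we can choose $z$ with both $z$ and $\varphi_1z$ generic.

The principal symbols at $z$ span a graded ideal $\mathfrak i$ in the symmetric algebra of $T_zS\mathcal N$. Take a homogeneous polynomial of degree $k$ annihilated by $\mathfrak i_k$. By independence of the symbols, we can add higher terms, one degree at a time, so that every basis element kills the resulting series at $z$.

Every derivative of (10) is a combination of basis elements with coefficients regular at $z$. So this series is a formal solution. Lemma 6.3 now shows that $\mathfrak i$ contains $\operatorname{Sym}^5E_z$.

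By invariance, $\mathfrak i$ also contains $\operatorname{Sym}^5E'_z$, where $E'_z=d\varphi_{-1}E_{\varphi_1z}$. It contains $X$ as well. There are no conjugate points, so

$$T_zS\mathcal N=\mathbb RX\oplus E_z\oplus E'_z .$$

Every monomial of degree at least nine contains $X$, five factors from $E_z$, or five factors from $E'_z$. Hence it lies in $\mathfrak i$. The rank at a generic point is the rank over $\mathbb K$, which proves the lemma. ∎

Let $e=\dim_{\mathbb K}R_8$. The action of $\mathcal D$ on $\mathcal D/I$ gives a flat connection on the dual space $R_8$. Its horizontal sections are the 8-jets of solutions of (10).

Concretely, one lifts a section to $R_9$ and compares its actual derivatives with those prescribed by the lift. The connection is therefore regular wherever $R_8$ and $R_9$ are subbundles and the projection between them is invertible. This is also true at nearby complex points.

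**Lemma 6.5.** *Every germ of an analytic solution of (10), lifted to $S\mathcal M$, extends to an analytic solution on all of $S\mathcal M$.*

*Proof.* **Step 1: the determinant.** For $k=8,9$, the line $\bigwedge^eR_k$ is locally spanned by an analytic section $\sigma_k$ of $\bigwedge^eJ^k$ whose components have no common factor. This uses unique factorization for analytic germs. The section $\sigma_k$ is unique up to a unit. If a meromorphic multiple of $\sigma_k$ is analytic, then the multiplier is analytic.

The projection therefore maps $\sigma_9$ to $\chi\sigma_8$, with $\chi$ analytic and $\chi\not\equiv0$. The local functions $\chi$ define a section of a real line bundle over $S\mathcal N$. Invariance gives $\mathcal L_X\sigma_k=h_k\sigma_k$ with $h_k$ analytic, and hence $X\chi=(h_9-h_8)\chi$.

Fix a smooth norm on the line bundle. Then, for a smooth function $h$ on $S\mathcal N$,

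$$|\chi|(\varphi_tz)=|\chi|(z)\exp\int_0^th(\varphi_sz)\,ds. \tag{12}$$

**Step 2: the determinant has no zeros.** Let $z$ be recurrent with $\chi(z)\ne0$, and let $z'$ lie on its local strong stable leaf. The two orbits approach each other exponentially. So the integrals in (12) for $z$ and $z'$ differ by at most a constant $C$, independent of $z,z'$ and $t\ge0$.

Along a sequence of return times, both orbits tend to $z$. Consequently

$$|\chi|(z')\le e^C|\chi|(z).$$

Such points $z$ are dense, by Poincaré recurrence, and local leaves vary continuously. The inequality therefore holds for every $z$. So the zero set of $\chi$ is closed and is a union of weak stable leaves. These leaves are dense and $\chi\not\equiv0$, so the zero set is empty.

**Step 3: removal of singularities.** Around any point of $S\mathcal N$, take a complex ball $\mathbb B$ to which $\sigma_8$, $\sigma_9$ and $\chi$ extend, with $\chi$ nowhere zero. Let $Z\subset\mathbb B$ be the set where $\sigma_8$ or $\sigma_9$ vanishes. Their components are coprime, so $Z$ has complex codimension at least two if $\mathbb B$ is small.

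On $\mathbb B\setminus Z$, both $R_8$ and $R_9$ are holomorphic subbundles, and the projection is invertible. The flat connection is therefore regular there. As $\mathbb B\setminus Z$ is simply connected, it carries $e$ independent holomorphic solutions. By Hartogs' theorem they extend to $\mathbb B$.

Any analytic solution on a connected real open subset of $\mathbb B$ is a combination of these near a point outside $Z$, and hence everywhere. So the sheaf of analytic solutions is locally constant. Since $S\mathcal M$ is simply connected, the lemma follows. ∎

### 6.4 A solution from a closed geodesic

**Lemma 6.6.** *The system (10) has a nonconstant local analytic solution.*

*Proof.* Choose a periodic point $z\in\Omega$, of period $\tau$, at which the basis symbols of order at most nine are independent. This is possible because the condition is open and dense.

The $k$-jets of diffeomorphisms fixing $z$ form a real linear algebraic group. In this group, the jet of $\varphi_\tau$ has a Jordan decomposition into commuting elliptic, hyperbolic and unipotent parts. The logarithms of the hyperbolic parts are compatible as $k$ increases. They define a formal vector field $Y$ vanishing at $z$. Its linear part is nonzero, because $d\varphi_\tau$ has eigenvalues off the unit circle.

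Algebraic representations respect the Jordan decomposition. In any such representation, $Y$ therefore kills every vector fixed by $\varphi_\tau$ and preserves every invariant subspace.

Apply this to the jets of $\alpha$, and to the space of jets of sections of $\mathcal W_0$. We find that $\mathcal L_Y\alpha=0$ and that $Y$ formally preserves $\mathcal W_0$. Thus $Y=Y_f$, where $f=\alpha(Y)$ is a formal solution of (10). We have $f(z)=0$, and the 2-jet of $f$ is nonzero because the linear part of $Y$ is nonzero.

Let $P$ be a basis element of $I_8$. After multiplication by a nonzero analytic function, $P$ is a combination of derivatives of (10) with analytic coefficients. Formal power series form an integral domain, so $Pf=0$. Hence the 8-jet of $f$ lies in the fibre of $R_8$ at $z$.

The connection is regular at $z$, so there is a local analytic solution with this 8-jet. It is not constant. ∎

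### 6.5 Completion of the proofs

*Proof of Theorem 4.1.* Proposition 3.1 gives (a) ⇒ (b). The heat kernel of a rank one symmetric space is radial, which gives (c) ⇒ (a).

Assume (b). The case $d=2$ is Lemma 6.1, so let $d\ge3$. By Lemmas 6.5 and 6.6, there is a nonconstant real analytic solution $f$ of (10) on $S\mathcal M$. By Lemma 6.2, the gradient of $A_1$ along the fibres vanishes over $\Omega$, and by continuity it vanishes everywhere.

Thus $\Delta a-(n-2)a$ is constant on each whole sphere $S_x\mathcal M$. Since $n\ge2$, expansion in spherical harmonics shows that $a=\Delta f+nf$ is constant on each sphere. So $f$ contains only harmonics of degrees zero and one:

$$f(x,\theta)=f_0(x)+\langle K(x),\theta\rangle .$$

The equation $Xf=0$ reads $df_0(\theta)+\langle\nabla_\theta K,\theta\rangle=0$. Its odd and even parts in $\theta$ vanish separately. Hence $f_0$ is constant and $K$ is a Killing field.

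As $f$ is not constant, $K\ne0$. Since $\mathcal M$ is complete, its isometry group is not discrete. By (B3), $\mathcal M$ is symmetric, and negative curvature makes its rank one. ∎

*Proof of Theorem 4.2.* Assume (c). The classical formula for the heat kernel [18] has the form (a), with $N=m-1$. Then $U_m\equiv0$ for $c=2\lambda$, and (B1) gives (b).

Assume (a), with $a_N\not\equiv0$. Comparison with (B2) gives $N-d/2=-3/2$. So $d$ is odd, $N=m-1$, and $U_m\equiv0$ for $c=2\lambda$. If we assume (b) instead, (B1) again shows that $d$ is odd and $U_m\equiv0$.

In both cases $V$ is radial, by Proposition 5.2. By Theorem 4.1, $\mathcal M$ is symmetric of rank one. The complex, quaternionic and octonionic hyperbolic spaces have even dimension. So $\mathcal M$ has constant curvature. ∎

*Proof of Theorem 4.3.* On the listed spaces, $p_t/k_t$ depends only on $t$, by Gangolli's formula [16]. So the bridges agree.

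Conversely, suppose that they agree. By Proposition 3.1, $V$ is constant. Since $V$ is additive over Riemannian products, it is constant on each factor. We treat the two alternatives in (B4).

*Symmetric factors.* Let $\sigma$ run over the positive restricted roots, with multiplicities $\mu_\sigma$, and put $\rho=\frac12\sum\mu_\sigma\sigma$. The formula for the radial Laplacian [27] gives, at the point $\operatorname{Exp}H$ of a maximal flat,

$$V=-|\rho|^2+\frac14\sum_\sigma\mu_\sigma(\mu_\sigma+2\mu_{2\sigma}-2)\,|\sigma|^2\Big(\frac1{\sigma(H)^2}-\frac1{\sinh^2\sigma(H)}\Big).$$

Continue this expression to complex $H$, and let $\sigma$ be indivisible. There is no pole at $2\sigma(H)=i\pi$, so the coefficient belonging to $2\sigma$ vanishes. There is no pole at $\sigma(H)=i\pi$ either, so $\mu_\sigma+2\mu_{2\sigma}=2$. The root system is thus reduced, with all multiplicities equal to two. By the classification of symmetric spaces [21], the factor is $G/K$ with $G$ complex.

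*Factors with a translated geodesic and no parallel normal Jacobi field along it.* We first check that this geodesic is expanding. After a Jacobi field vanishes, its length is convex and nondecreasing. If such lengths did not double within a uniform time, periodicity and compactness would give a nonzero field of constant length on a half-line. That field is parallel there.

Translation maps the finite-dimensional space of Jacobi fields parallel on this half-line injectively into itself, and hence onto itself. So the field is parallel on the whole line, which is excluded. This proves (6).

Let $d$ and $m$ now refer to the factor. By Lemma 5.1(iii), $F=V-m(m-1)/r^2$ converges exponentially along the geodesic. As $V$ is constant, $m=1$, so $d=3$.

All Hadamard coefficients of $\Delta-V$ after $U_0$ vanish. So the second heat invariant of $\Delta$ is half the square of the first, which is $\operatorname{Scal}/6$. For constant scalar curvature, the second invariant is [17]

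$$\tfrac1{360}\big(5\operatorname{Scal}^2-2|\operatorname{Ric}|^2+2|\operatorname{Rm}|^2\big).$$

Hence $|\operatorname{Rm}|^2=|\operatorname{Ric}|^2$. In dimension three, $|\operatorname{Rm}|^2=4|\operatorname{Ric}|^2-\operatorname{Scal}^2$. So $3|\operatorname{Ric}|^2=\operatorname{Scal}^2$, and the factor is Einstein. It is therefore $\mathbb H^3=\mathrm{SL}_2(\mathbb C)/\mathrm{SU}(2)$, up to scale. ∎

## 7 Examples and remaining cases

**Example 7.1.** On $\mathbb H^5$, with curvature $-1$,

$$p_t=(2\pi t)^{-5/2}e^{-r^2/2t-2t}\Big(\frac r{\sinh r}\Big)^2\Big(1+t\,\frac{r\coth r-1}{r^2}\Big).$$

The drift is rational in time, but the semi-classical bridge is not exact. In Proposition 5.2 we have $W=s+\coth r$ and $W_\infty=s+1$. The divisibility relation is the identity $e^{-r}(\coth r+1)=e^{r}(\coth r-1)$.

**Example 7.2.** The Damek–Ricci spaces [8] are harmonic and nonpositively curved, and most of them are not symmetric. Their potential $V$ is radial. So condition (b) of Theorem 4.1 does not imply symmetry by a local computation. Our proof uses the compact quotient in Lemmas 6.5 and 6.6.

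Two cases remain open. We have not proved versions of Theorems 4.1 and 4.2 in nonpositive curvature, because Proposition 5.2 and Lemma 6.5 use uniform hyperbolicity. We have also not treated manifolds with conjugate points, where compact Lie groups give closed forms as sums over geodesics [10].
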